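\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}

\begin{document}
\title{\textbf{Saturation of Posterior Contraction Rates for Reweighted Gaussian Priors in Diagonal Linear Inverse Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract} We consider diagonal linear inverse problems with Gaussian noise. A fixed Gaussian prior $\mu_0$ with algebraically decaying variances gives a posterior contraction rate which stops improving once the truth is smoother than the prior draws. We determine how much of this saturation can be removed by multiplying $\mu_0$ by a positive density which lies in $L^p(\mu_0)$ for some $p>1$ and does not depend on the noise level. For severely ill-posed problems all of it can be removed: a single density, with supremum arbitrarily close to one, gives the minimax rate on every Sobolev ball. We also find the best possible rate under exponential moment conditions on the log-density. For mildly ill-posed problems we compute the best possible rate beyond the saturation point, and it is polynomially slower than minimax. For whitened singular values $\exp(-\ell(\ln j)^q)$, $q\geq1$, the minimax rate is attainable beyond the saturation point if and only if $q\geq2$.

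\section{Introduction}\label{s:1}

Let $\Lc$ be an injective bounded linear operator on a real separable Hilbert space $H$, and suppose that $u\in H$ is to be recovered from
\begin{equation}\label{model}
d=\Lc u+\frac1{\sqrt n}\xi,\qquad \xi\sim N(0,\C_1),
\end{equation}
in the limit $n\to\infty$. Let $\mu_0=N(0,\C_0)$, where $\C_0$ has eigenvalues $j^{-2\alpha}$ and is diagonal in the same basis as $\Lc$ and $\C_1$. Draws from $\mu_0$ have Sobolev regularity just below
\[a:=\alpha-\tfrac12 .\]

Agapiou, Stuart and Zhang \cite{ASZ}, extending \cite{KVZ13}, established two properties of this prior when the singular values of $\Lc$ decay like $\exp(-sj^b)$. The first is that the posterior is equivalent to the prior as a measure, which they showed can fail for mildly ill-posed problems. The second is that the posterior contracts around a truth in $H^\gamma$ at the rate $(\ln n)^{-(\gamma\wedge a)/b}$, which saturates at $\gamma=a$. They recover the minimax rate $(\ln n)^{-\gamma/b}$ by passing to $N(0,\tau(n)^2\C_0)$ with $\tau(n)\to0$. This step gives up equivalence with $\mu_0$, since the rescaled priors and their posteriors are singular with respect to it.

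We ask whether one has to give it up. Can a prior $f\mu_0$, whose draws have the same almost sure properties as those of $\mu_0$, do better than $\mu_0$, and by how much? Measures with a density relative to a Gaussian are the setting of the function space methods in \cite{Stu10,CRSW}, and priors of this form are used in imaging \cite{YHL}.

Many other priors which exploit additional smoothness are now available for mildly or severely ill-posed problems. They use exponentially decaying variances \cite{KVZ13}, truncation \cite{Ray,KS,AM22}, hyperpriors \cite{KSVZ,GVY}, heavy tails \cite{AC} or a data-dependent mean \cite{AM14}. These constructions do not give a fixed prior equivalent to $\mu_0$. As for lower bounds, Castillo \cite{Cas} shows that saturation does occur for Gaussian priors in the direct problem. His method needs the prior mass near the truth to be bounded from below, and no such bound is available for a general density $f$. Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS} treat arbitrary priors, but they bound the posterior mass left outside a shrinking ball, and their bound does not involve the roughness of the prior. To our knowledge the best rate among reweightings of a given Gaussian prior has not been determined before.

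We study priors $f\mu_0$ which do not depend on $n$, with $f>0$ and $f\in L^p(\mu_0)$ for some $p>1$. In the severely ill-posed case we construct one such prior, depending only on $\C_0$, which is minimax for all $\gamma>0$. Its density is constant outside a set of arbitrarily small measure. It penalizes violations of the polished tail condition, which Szab\'o, van der Vaart and van Zanten \cite{SVZ} introduced to study credible sets. Large penalties are unavoidable: if $(\ln_+(1/f))^\theta$ is required to have an exponential moment, $0<\theta\le1$, then the saturation point moves from $a$ to $a/\theta$ and no further.

In the mildly ill-posed case of degree $\ell$, the best rate for $\gamma>a$ is the middle entry of
\begin{equation}\label{three}
\underbrace{n^{-1/(2+\frac1a+\frac{2\ell}a)}}_{\text{rate for }\mu_0},\qquad
\underbrace{n^{-1/(2+\frac1a+\frac{2\ell}\gamma)}}_{\text{best reweighting}},\qquad
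\underbrace{n^{-1/(2+\frac1\gamma+\frac{2\ell}\gamma)}}_{\text{minimax rate}};
\end{equation}
for the outer entries see \cite{KVZ11,Cav}. The lower bound here applies to every fixed prior, Gaussian or not, whose small balls are as light as those of $\mu_0$. Finally, we locate the boundary between the two behaviours at singular values $\exp(-\ell(\ln j)^2)$.

Section \ref{s:2} fixes the setting and the meaning of an optimal rate. Section \ref{s:3} introduces the priors. Section \ref{s:4} contains the main results, Theorems \ref{t:adapt}, \ref{t:price}, \ref{t:lower} and \ref{t:mild}. They are discussed in Remark \ref{r:disc}, and the lemmas they use are collected at the end of that section. Section \ref{s:5} works out the rates for two problems for the Helmholtz equation.

\section{Notation and Problem Setting}\label{s:2}

\subsection{Notation}

Fix an orthonormal basis $\{\varphi_j\}_{j\geq1}$ of $H$ and write $u_j=\langle u,\varphi_j\rangle$. The space $H^\gamma$ has norm $\|u\|_\gamma^2=\sum_jj^{2\gamma}u_j^2$, and $B_\gamma(R)$ is its closed centred ball of radius $R$. Closed balls of $H$ are written $B(v,r)$. The projection onto the first $k$ coordinates is $P_k$, and
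\[E_k(u)=\sum_{k/2<j\le k}u_j^2,\qquad T_k(u)=\sum_{j>k}u_j^2\]
are the energies of the block ending at $k$ and of the tail after $k$. We put $\D=\{2,4,8,\dots\}$, $x_+=\max(x,0)$, $\ln_+x=(\ln x)_+$ and $\mu(g)=\int g\,d\mu$.

The letters $c,C$ denote positive constants which are independent of $n$ and may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when $x\lesssim y\lesssim x$. An event has \emph{high probability} if its probability tends to one, uniformly over the truths under consideration.

We use two standard facts \cite{Bog} about a centred Gaussian measure $\nu=N(0,\Sigma)$ and a symmetric convex Borel set $S$. The first, from the Cameron--Martin formula and Anderson's inequality, is
\begin{equation}\label{shift}
\exp\big(-\tfrac12\|\Sigma^{-1/2}v\|^2\big)\,\nu(S)\le\nu(v+S)\le\nu(S).
\end{equation}
The second is that $\nu(S)$ does not increase when $\Sigma$ increases.

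\subsection{Model assumptions}

\begin{assumption}\label{a:1}
For some $\alpha>\frac12$, $\beta\geq0$ and $l_j>0$,
\[\Lc\varphi_j=l_j\varphi_j,\qquad\C_0\varphi_j=j^{-2\alpha}\varphi_j,\qquad\C_1\varphi_j=j^{-2\beta}\varphi_j.\]
The whitened singular values $\kappa_j=l_jj^\beta$ satisfy one of the following:
\begin{itemize}
\item[\rm(S)] (severe) $\kappa_j\asymp j^\beta\exp(-sj^b)$ with $s,b>0$;
\item[\rm(I)] (intermediate) $\kappa_j\asymp\exp(-\ell(\ln j)^q)$ with $\ell>0$, $q>1$;
\item[\rm(M)] (mild) $\kappa_j\asymp j^{-\ell}$ with $\ell\geq0$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. Case (S) is the setting of \cite{ASZ}, and there we write
\[J=\Big(\frac{\ln n}{2s}\Big)^{1/b}.\]
Let $K\varphi_j=\kappa_j\varphi_j$ and $\bar\kappa_k=\sup_{j\geq k}\kappa_j$. In all three cases $\bar\kappa_k\asymp\kappa_k$.

\subsection{Bayesian setting and optimal rates}

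A \emph{prior} is a Borel probability measure on $H$ which depends neither on $n\in\mathbb N$ nor on the data. Let $\PP_v$ and $\E_v$ refer to the law of the data when the truth is $v$. Observing $d$ then amounts to observing $\kappa_jv_j+n^{-1/2}z_j$, $j\geq1$, with independent standard normal $z_j$. The laws $\PP_v$ are mutually equivalent, and
\begin{equation}\label{tv}
\|\PP_u-\PP_v\|_{\rm TV}\le\sqrt n\,\|K(u-v)\|.
\end{equation}
Under $\PP_v$ the posterior $\Pi^d$ of a prior $\Pi$ has a density with respect to $\Pi$ proportional to
\begin{equation}\label{lr}
\frac{d\PP_u}{d\PP_v}=\exp\Big(\sqrt n\langle z,K(u-v)\rangle-\frac n2\|K(u-v)\|^2\Big).
\end{equation}

Let $\Pc_0$ be the class of priors $f\mu_0$ such that $f>0$ almost surely and $f\in L^p(\mu_0)$ for some $p>1$. For $0<\theta\le1$, let $\Pc_\theta$ consist of the members of $\Pc_0$ for which
\begin{equation}\label{orlicz}
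\int\exp\big(c_0(\ln_+(1/f))^\theta\big)\,d\mu_0<\infty\quad\text{for some }c_0>0.
\end{equation}
These classes shrink as $\theta$ grows. Membership of $\Pc_1$ requires a negative power of $f$ to be integrable.

\begin{definition}\label{d:rate}
{\rm(i)} A prior $\Pi$ \emph{attains} $\epsilon_n$ on $\Theta\subset H$ if, for some $M<\infty$,
\[\sup_{u^\dagger\in\Theta}\E_{u^\dagger}\Pi^d\{u:\|u-u^\dagger\|>M\epsilon_n\}\to0.\]
{\rm(ii)} The sequence $\epsilon_n$ is a \emph{barrier} for $\Pi$ in $H^\gamma$ if, for every positive sequence $r_n=o(\epsilon_n)$, the truths satisfying
\[\liminf_{n\to\infty}\E_{u^\dagger}\Pi^d\big(B(u^\dagger,r_n)\big)=0\]
form a dense $G_\delta$ subset of $H^\gamma$.

\noindent{\rm(iii)} The sequence $\epsilon_n$ is the \emph{optimal rate} of a class of priors in $H^\gamma$ if it is a barrier for every member and if, for each $R>0$, some member attains it both on $B_\gamma(R)$ and at each point of $H^\gamma$.
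\end{definition}

The \emph{minimax rate} is the square root of the minimax mean squared error over $B_\gamma(R)$. In case (S) it is $J^{-\gamma}\asymp(\ln n)^{-\gamma/b}$ \cite{Cav,ASZ}.

\section{Characterization of the Priors and Posteriors}\label{s:3}

Put $\rho_j=n\kappa_j^2$. When the truth is $u^\dagger$, the posterior of $\mu_0$ is the product measure $\mu^d=\bigotimes_jN(m_j,c_j)$, where
\begin{equation}\label{gauss}
c_j=\frac1{\rho_j+j^{2\alpha}},\qquad m_j=c_j\big(\rho_ju_j^\dagger+\sqrt{\rho_j}\,z_j\big),\qquad j\ge1.
\end{equation}
For $\Pi=f\mu_0\in\Pc_0$, Bayes' formula gives, almost surely under every truth,
\begin{equation}\label{ratio}
\Pi^d(U)=\frac{\mu^d(f1_U)}{\mu^d(f)}.
\end{equation}
In case (S) the measure $\mu^d$ is equivalent to $\mu_0$ \cite[Theorem 3.2]{ASZ}, so $\Pi^d$ is equivalent to $\mu_0$ at every noise level.

Our priors have the form $f=e^{-V}/\mu_0(e^{-V})$ with a potential $V\geq0$. The first, $\Pi_*$, has the potential
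\begin{equation}\label{Vstar}
V_*(u)=\sum_{k\geq k_0}\lambda_k\big(T_k(u)-\Lambda E_k(u)\big)_+,\qquad\lambda_k=k^{\ln k},\quad\Lambda=48+\frac{12}a,
\end{equation}
where $k_0\geq2$ is any integer. The condition $V_*(u)=0$ is a form of the polished tail condition. It was observed in \cite[Proposition 3.5]{SVZ} that Gaussian draws satisfy this condition from some index on.

\begin{theorem}\label{t:star}
For every $k_0\ge2$, $\Pi_*$ belongs to $\Pc_0$ and has a bounded density $f$. As $k_0\to\infty$ we have $\mu_0(V_*=0)\to1$, $\sup f\to1$ and $\mu_0(|\ln f|^p)\to0$ for every $p\geq1$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:small}(iv), the $k$th term of (\ref{Vstar}) vanishes outside a set of measure $2e^{-ck}$. Hence $\mu_0(V_*=0)\to1$. The term is at most $\lambda_k\|u\|^2$, so the Cauchy--Schwarz inequality gives
\[\|V_*\|_{L^p(\mu_0)}\le\mu_0\big(\|u\|^{4p}\big)^{\frac1{2p}}\sum_{k\geq k_0}\lambda_k(2e^{-ck})^{\frac1{2p}}.\]
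The right side is finite and tends to zero. With $Z=\mu_0(e^{-V_*})\geq\mu_0(V_*=0)$, it remains to note that $f\le1/Z$ and $|\ln f|\le V_*+|\ln Z|$.
\end{proof}

The second family is tuned to a given $\gamma>a$, and will show that our lower bounds are sharp. For $\theta\in[0,1]$ let
\[N_k=\begin{cases}k^{\gamma/a},&\theta=0,\\ \min\{k^{\gamma/a},(k\ln(ek))^{1/\theta}\},&\theta>0,\end{cases}\qquad\delta_k=N_k^{-a}.\]
Then $N_k$ is increasing, $N_k\geq k$, $N_{2k}\lesssim N_k$ and $\delta_k\geq k^{-\gamma}$. Given $R,A>0$, put $R_1=1+2R+5R(1-4^{-\gamma})^{-1/2}$ and
\begin{equation}\label{Vtheta}
V(u)=A\sup\big\{N_i:\ i\in\D,\ E_i(u)\le4R^2i^{-2\gamma},\ T_i(u)>R_1^2\delta_i^2\big\},
\end{equation}
with $\sup\emptyset=0$. Thus $V$ penalizes a small block which is followed by a large tail.

\begin{theorem}\label{t:class}
For $\gamma>a$, the prior with potential (\ref{Vtheta}) belongs to $\Pc_\theta$ and has a bounded density.
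\end{theorem}

\begin{proof}
Lemma \ref{l:small}(i) with $t=4R^2i^{-2(\gamma-a)}$ gives $\mu_0(E_i\le4R^2i^{-2\gamma})\le Ce^{-ci\ln i}$. By the Borel--Cantelli lemma $V<\infty$ almost surely, so $f$ is positive and bounded. For $\theta>0$ we have $\ln_+(1/f)\le V$ and
\[\mu_0\big(e^{c_0V^\theta}\big)\le1+C\sum_{i\in\D}\exp\big(c_0A^\theta i\ln(ei)-ci\ln i\big),\]
which is finite for small $c_0$.
\end{proof}

\section{Posterior Contraction}\label{s:4}

We begin with the severely ill-posed case. The data then determine the coordinates somewhat below $J$ very accurately, and say almost nothing about those somewhat above $J$. The potential $V_*$ uses the size of the former to limit the size of the latter.

\begin{theorem}[No saturation]\label{t:adapt}
Assume {\rm(S)}. For all $\gamma>0$ and $R>0$, the prior $\Pi_*$ attains the minimax rate $(\ln n)^{-\gamma/b}$ on $B_\gamma(R)$.
\end{theorem}

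The truth is not assumed to have a polished tail.

\begin{proof}
Let $u^\dagger\in B_\gamma(R)$ and let $n$ be large. Put $\epsilon=J^{-\gamma}$, $k_\pm=\lfloor J(1\pm1/\ln J)\rfloor$ and $\Omega=\exp(J^{b/2})$. Since $\rho_j\asymp j^{2\beta}\exp(2s(J^b-j^b))$,
\begin{equation}\label{window}
n\bar\kappa_{k_-}^2\geq\Omega,\qquad n\bar\kappa_{k_++1}^2\le\Omega^{-1}.
\end{equation}
Let $W=\sum_{J/2\le k\le k_-}\lambda_k$. The weights increase, and $\lambda_{k+k_+-k_-}\lesssim\lambda_k$ for $J/2\le k\le J$ because $k_+-k_-\le3J/\ln J$. Therefore
\begin{equation}\label{W}
\sum_{k\le k_+}\lambda_k\lesssim W.
\end{equation}
Moreover $W$ grows faster than every power of $J$, while $W\le\Omega^{1/2}$.

\emph{Step 1: bounds on the potential.} Define
\[F=\{u:\|P_{k_-}(u-u^\dagger)\|\le\epsilon^2\},\qquad X=T_{k_-}(u),\qquad g_k=(T_k-\Lambda E_k)(P_{k_-}u^\dagger),\]
and $V^\dagger=\sum_{k_0\le k\le k_-}\lambda_k(g_k)_+$. By (\ref{W}), $V^\dagger\lesssim W$. There is a constant $C_1$ such that
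\begin{align*}
|T_k(u)-\Lambda E_k(u)-g_k-X|&\le C_1\epsilon^2&&(u\in F,\ k\le k_-),\\
g_k\geq-\Lambda E_k(u^\dagger)&\geq-C_1\epsilon^2&&(J/2\le k\le k_-).
\end{align*}
Suppose that $u\in F$ and $X\geq2C_1\epsilon^2$. Then $(T_k(u)-\Lambda E_k(u))_+$ is at least $(g_k)_+$ for all $k\le k_-$, and at least $(g_k)_++X-2C_1\epsilon^2$ if also $k\geq J/2$. Hence
\begin{equation}\label{Vlow}
V_*(u)\geq V^\dagger+(X-2C_1\epsilon^2)W.
\end{equation}
Suppose instead that $u\in F$ and $T_k(u)\le\Lambda E_k(u)$ for all $k>k_+$. The terms with $k_-<k\le k_+$ are at most $\lambda_kX$, so by (\ref{W})
\begin{equation}\label{Vup}
V_*(u)\le V^\dagger+C(X+\epsilon^2)W.
\end{equation}

\emph{Step 2: a set on which the potential is small.} For $0\le i\le i_*:=\lceil(2\gamma/a)\log_2J\rceil$ let $j_i=2^i(k_++1)$ and $t_i=\epsilon2^{-ai/2}$. Write $N=j_{i_*}$ and $t=t_{i_*}$. Then $N\le J^C$, and $2^{-ai_*/2}\le\epsilon$ gives
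\begin{equation}\label{t}
J^aN^{-a}\le t\le\epsilon^2.
\end{equation}
Put $v=P_{k_+}u^\dagger+\sum_{i=0}^{i_*}t_i\varphi_{j_i}$ and
\begin{align*}
G_1&=\{u:\|P_N(u-v)\|\le t/2\},\\
G_2&=\{u:T_N(u)\le t^2/4,\ T_k(u)\le\Lambda E_k(u)\text{ for all }k\geq2N\}.
\end{align*}
Let $u\in G_1\cap G_2$. Then $\|u-v\|^2\le t^2/2$, so $u\in F$ and $X\lesssim\epsilon^2$. Each $k$ with $k_+<k<2N$ satisfies $j_i\le k<2j_i$ for some $i$, and then
\[E_k(u)\geq u_{j_i}^2\geq\frac{t_i^2}4,\qquad T_k(u)\le\frac{2t_i^2}{2^a-1}+t^2\le\Big(1+\frac3a\Big)t_i^2\le\Lambda E_k(u).\]
Thus (\ref{Vup}) applies, and $V_*\le V^\dagger+C\epsilon^2W$ on $G_1\cap G_2$.

\emph{Step 3: the denominator.} We apply Lemma \ref{l:post}(ii) to $G_1$. Since $u^\dagger-v$ is supported on $j>k_+$, (\ref{window}) gives $n\|K(u^\dagger-v)\|^2\lesssim1$. It also gives $D_n\lesssim J$, and clearly $\|v\|_\alpha^2\le J^C$. Together with Lemma \ref{l:small}(iii) and (\ref{t}), this yields $\mu^d(G_1)\geq\exp(-J^C)$ with high probability.

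The event $G_2$ depends only on the coordinates $j>N$, so it is independent of $G_1$ under $\mu^d$. We have $\mu_0(G_2)\to1$ by Lemma \ref{l:small}(iv) and Markov's inequality, since $\mu_0(T_N)\lesssim N^{-2a}=o(t^2)$. On these coordinates the Kullback--Leibler divergence of $\mu^d$ from $\mu_0$ is at most $\frac12\sum_{j>N}(j^{2\alpha}m_j^2+\rho_jj^{-2\alpha})$. By (\ref{gauss}) its expectation is at most
\[\sum_{j>N}\rho_j\big((u_j^\dagger)^2+j^{-2\alpha}\big)\lesssim\Omega^{-1}.\]
Pinsker's inequality shows that $\mu^d(G_2)\geq\frac12$ with high probability. As $J^C=o(\epsilon^2W)$, there is a constant $C_2$ such that, with high probability,
\begin{equation}\label{den}
\mu^d(e^{-V_*})\geq\exp(-V^\dagger-C_2\epsilon^2W).
\end{equation}

\emph{Step 4: conclusion.} On the event (\ref{den}), formulae (\ref{ratio}) and (\ref{Vlow}) give
\[\Pi_*^d\big(F\cap\{X\geq(2C_1+C_2+1)\epsilon^2\}\big)\le e^{-\epsilon^2W}\to0,\qquad\Pi_*^d(F^c)\le e^{CW}\mu^d(F^c).\]
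By Lemma \ref{l:post}(i), the last expression has expectation at most $\exp(CW+J^C-c\Omega\epsilon^4)\to0$. Outside these two sets, $\|u-u^\dagger\|\le\epsilon^2+\sqrt X+Rk_-^{-\gamma}\lesssim\epsilon$.
\end{proof}

Convex potentials cannot have this effect. The following result includes $\mu_0$ itself.

\begin{proposition}\label{p:convex}
Assume {\rm(S)}. Let $\Pi$ have a convex Borel potential $V:H\to[0,\infty]$ which is finite $\mu_0$-almost surely. Then at the truth $u^\dagger=0$ we have $\E_0\Pi^d(B(0,cJ^{-a}))\to0$ for some $c>0$.
\end{proposition}

\begin{proof}
The sets $S_t=\{u:V(u)\le t,\ V(-u)\le t\}$ are symmetric and convex, and $\mu_0(S_t)\to1$ as $t\to\infty$. The averaged posterior $\E_0\mu^d$ is a centred Gaussian product measure with variances $c_j+\rho_jc_j^2\le j^{-2\alpha}$. Hence $\E_0\mu^d(S_t)\geq\mu_0(S_t)$, and so $\mu^d(e^{-V})\geq e^{-t}/2$ with probability at least $1-2\mu_0(S_t^c)$. Lemma \ref{l:small}(ii) applies to $\mu^d$ with $k=\lceil2J\rceil$. For small $c$ it gives
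\[\E_0\Pi^d(B(0,cJ^{-a}))\le2\mu_0(S_t^c)+2e^{t-J}.\]
Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

The next proposition supplies the upper bounds for the remaining theorems.

\begin{proposition}\label{p:upper}
Let $\gamma>a$, $R>0$ and $\theta\in[0,1]$. Suppose that $k=k(n)\to\infty$ satisfies, for large $n$,
\begin{equation}\label{kcond}
n\bar\kappa_{k+1}^2\lesssim N_k^{2\alpha},\qquad n\bar\kappa_{\lfloor k/4\rfloor}^2\geq k^{2\gamma}N_k.
\end{equation}
If $A$ is large enough, then the prior with potential (\ref{Vtheta}) attains $\delta_{k(n)}$ on $B_\gamma(2^{-\gamma}R)$ and at each point of $H^\gamma$.
\end{proposition}

\begin{proof}
Let $\Theta$ be either this ball or a single point of $H^\gamma$. Since $2(\alpha-\gamma)<1$, there is an index $i_1$ such that
\begin{equation}\label{truth}
E_i(u^\dagger)+T_i(u^\dagger)\le R^2i^{-2\gamma},\qquad\|P_iu^\dagger\|_\alpha^2\le i\qquad(u^\dagger\in\Theta,\ i\geq i_1).
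\end{equation}
The constants below do not depend on $\Theta$ or $A$, although the required size of $n$ may. Write $N=N_k$ and $\delta=\delta_k$, so that $N^{2\alpha}\delta^2=N$.

By (\ref{kcond}) there is an integer $k^*$ with $N\le k^*\lesssim N$ and $\rho_j\le(k^*)^{2\alpha}$ for $j>k$. Hence $c_j\geq\frac12j^{-2\alpha}$ for $j>k^*$, and the quantity $D_n$ of Lemma \ref{l:post} satisfies $D_n\le k^*+\sum_{j>k^*}(k^*/j)^{2\alpha}\lesssim N$. Let $\mathcal I=\{i\in\D:k<i<2k^*\}$ and
\begin{align*}
v&=P_ku^\dagger+4R\sum_{i\in\mathcal I}i^{-\gamma}\varphi_i,\\
S&=\Big\{w:|w_i|\le Ri^{-\gamma}\text{ for }i\in\mathcal I,\ \sum_{j\notin\mathcal I}w_j^2\le\delta^2\Big\}.
\end{align*}
Lemma \ref{l:small}(iii) gives $\mu_0(S)\geq\exp(-CN-C\ln^2N)$. Furthermore
\[n\|K(u^\dagger-v)\|^2\lesssim N^{2\alpha}k^{-2\gamma}\le N,\qquad\|v\|_\alpha^2\le k+16R^2\sum_{i\in\mathcal I}i\lesssim N.\]
By Lemma \ref{l:post}(ii), $\mu^d(v+S)\geq e^{-CN}$ with high probability.

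Each $u\in v+S$ satisfies $\|u-u^\dagger\|\le(R_1-R)\delta$. We check which $i\in\D$ can contribute to $V(u)$. Those with $i_1\le i\le k$ cannot, because $T_i(u)\le R_1^2\delta_i^2$. Those in $\mathcal I$ cannot, because $E_i(u)\geq9R^2i^{-2\gamma}$. By Lemma \ref{l:small}(i), the $\mu^d$-probability that some $i\geq2k^*$ contributes is at most $e^{-cN\ln N}$, which is negligible compared with $e^{-CN}$. Since $AN_{i_1}\le N$ for large $n$, there is a constant $C_3$ such that, with high probability,
\begin{equation}\label{den2}
\mu^d(e^{-V})\geq e^{-C_3N}.
\end{equation}

Now fix $\eta\in(0,\frac14]$, let $i\in\D\cap(\eta k/2,\eta k]$ and put $F=\{u:\|P_i(u-u^\dagger)\|\le Ri^{-\gamma}\}$. Lemma \ref{l:post}(i), (\ref{kcond}) and (\ref{truth}) give
\[\E_{u^\dagger}\mu^d(F^c)\le\exp(2k-cR^2\eta^{-2\gamma}N)\le e^{-2C_3N},\]
provided that $\eta$ is small. For this $\eta$ we have $N_i\asymp N$, so we can choose $A$ with $AN_i\geq2C_3N$. Each $u\in F$ has $E_i(u)\le4R^2i^{-2\gamma}$. It therefore satisfies either $V(u)\geq2C_3N$ or $\|u-u^\dagger\|\le(2R+R_1)\delta_i\lesssim\delta$. The claim follows from (\ref{ratio}) and (\ref{den2}).
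\end{proof}

We can now say how far from $\mu_0$ a prior has to be in order to move the saturation point by a given amount.

\begin{theorem}[Optimal rates in the severely ill-posed case]\label{t:price}
Assume {\rm(S)}, and let $\gamma>a$ and $0<\theta\le1$. The optimal rate of $\Pc_\theta$ in $H^\gamma$ is
\[\epsilon_n=\begin{cases}(\ln n)^{-\gamma/b},&\gamma\le a/\theta,\\[2pt] \big((\ln n)^{1/b}\ln\ln n\big)^{-a/\theta},&\gamma>a/\theta.\end{cases}\]
\end{theorem}

\begin{proof}
Let $k=\lceil2J\rceil$. Then $n\bar\kappa_k^2\to0$ and $n\bar\kappa_{\lfloor k/4\rfloor}^2\geq n^c$, so (\ref{kcond}) holds. Since $\delta_k\asymp\epsilon_n$, the upper bound follows from Theorem \ref{t:class} and Proposition \ref{p:upper}.

For the lower bound let $\Pi=f\mu_0\in\Pc_\theta$. We show that both $k^{-\gamma}$ and $(k\ln k)^{-a/\theta}$ are barriers, using Lemma \ref{l:baire}. Fix a finitely supported $v_0$ and $R>0$.

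Suppose first that $r_n=o(k^{-\gamma})$. For a fixed integer $L$ let $v^{(i)}=v_0+(i/L)Rk^{-\gamma}\varphi_k$, $1\le i\le L$. The balls $B(v^{(i)},r_n)$ are eventually disjoint, and $\|\PP_{v^{(i)}}-\PP_{v_0}\|_{\rm TV}\to0$ by (\ref{tv}). Hence $\min_i\E_{v^{(i)}}\Pi^d(B(v^{(i)},r_n))\le1/L+o(1)$, and $L$ is arbitrary.

Suppose next that $r_n=o((k\ln k)^{-a/\theta})$. Let $S=\{w:\|P_k(w-v_0)\|_\gamma\le R\}$. By (\ref{shift}),
\[\mu_0(S)\geq e^{-\|v_0\|_\alpha^2/2}\prod_{j\le k}\mu_0\big(|w_j|\le Rk^{-\gamma-1/2}\big)\geq e^{-x},\qquad x:=Ck\ln k.\]
Choose $p>1$ and $c_0>0$ so that $g=f^p+\exp(c_0(\ln_+(1/f))^\theta)$ is $\mu_0$-integrable. A posterior averages to its prior, so
\[\int\E_w\mu^d(g)\,\mu_0(dw)=\mu_0(g).\]
Draw $w$ from $\mu_0(\cdot\,|S)$. By Markov's inequality the mean of $\PP_w(\mu^d(g)>e^{2x})$ is at most $\mu_0(g)e^{-x}$. Since $w-P_kw$ is independent of $S$, (\ref{tv}) shows that the mean of $\|\PP_w-\PP_{P_kw}\|_{\rm TV}$ is at most $C\sqrt n\,\bar\kappa_k$. Both bounds tend to zero. We can therefore choose $v=P_kw$, depending on $n$, such that
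\[\|v-v_0\|_\gamma\le R,\qquad\PP_v\big(\mu^d(g)\le e^{2x}\big)\to1.\]

Consider data for which $\mu^d(g)\le e^{2x}$, and put $t=(3x/c_0)^{1/\theta}$. Markov's inequality gives $\mu^d(f\le e^{-t})\le e^{-x}$, so $\mu^d(f)\geq e^{-t}/2$. H\"older's inequality and Lemma \ref{l:small}(ii) bound the numerator of (\ref{ratio}), and we obtain
\[\Pi^d(B(v,r_n))\le2\exp\big(t+2x-c(1-1/p)r_n^{-1/a}\big).\]
This tends to zero because $t+2x\lesssim(k\ln k)^{1/\theta}=o(r_n^{-1/a})$.
\end{proof}

We turn to problems which are not severely ill-posed. Here a second obstruction appears, which persists however large the penalties are. For $\gamma>a$ define
\begin{equation}\label{kn}
k_n=\max\{k:n\bar\kappa_k^2\geq k^{2\gamma+\gamma/a}\}.
\end{equation}

\begin{theorem}[Lower bound from small balls]\label{t:lower}
Let $\gamma>a$, and let $\Pi$ be any prior such that, for some $c_0>0$ and all small $r$,
\begin{equation}\label{sb}
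\sup_{v\in H}\Pi(B(v,r))\le\exp(-c_0r^{-1/a}).
\end{equation}
In case {\rm(M)}, $k_n^{-\gamma}$ is a barrier for $\Pi$ in $H^\gamma$. In case {\rm(I)}, $k_n^{-\gamma}(\ln k_n)^{-2}$ is a barrier.
\end{theorem}

The idea is to lower the noise level in stages, and at each stage to move the truth slightly towards a region of large prior mass. Fast contraction then forces so much prior mass into small balls that (\ref{sb}) fails.

\begin{proof}
Suppose that the claim is false. By Lemma \ref{l:baire} there are $v_0\in H^\gamma$, $R,x_0>0$ and a sequence $r_n$, of smaller order than the claimed barrier, such that for all large $n$
\begin{equation}\label{contra}
\E_v\Pi^d(B(v,r_n))\geq2e^{-x_0/8}\quad\text{whenever }\|v-v_0\|_\gamma\le R.
\end{equation}
Let $n_i=\lceil2^{i(2\gamma+\gamma/a)}/\bar\kappa_{2^i}^2\rceil$, so that $k_{n_i}\geq2^i$. Fix $\sigma\in(0,1)$, and put $t_i=\sigma2^{-i\gamma}$ in case (M) and $t_i=\sigma2^{-i\gamma}i^{-2}$ in case (I). There is an $i_0\geq1$ such that, for $i\geq i_0$, (\ref{contra}) holds at $n=n_i$ with $t_i$ in place of $r_n$. Define
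\[\pi_i(y)=\sup\{\Pi(B(v,t_i)):\|v-v_0\|_\gamma\le y\}.\]
Then $\pi_{i_0}(0)>0$, because a set of prior mass zero has posterior mass zero.

We claim that, for $i\geq i_0$, $y\ge0$ and every integer $h\geq1$ with $y+h^\gamma t_i\le R$,
\begin{equation}\label{rec}
\pi_{i+1}(y+h^\gamma t_i)\geq\pi_i(y)\exp\Big(-8n_{i+1}\bar\kappa_h^2t_i^2-2x_0-h\ln\frac{3\bar\kappa_1}{\bar\kappa_h}\Big).
\end{equation}
Indeed, the centred ball of radius $t_i$ in $P_hH$ contains a net of mesh $t_i\bar\kappa_h/\bar\kappa_1$ with at most $(3\bar\kappa_1/\bar\kappa_h)^h$ points. Let $\|v-v_0\|_\gamma\le y$. For each $u\in B(v,t_i)$, a point $w$ of the net nearest to $P_h(u-v)$ satisfies $\|K(u-v-w)\|\le2\bar\kappa_ht_i$. So for some $w$ in the net
\[\Pi\{u:\|K(u-v-w)\|\le2\bar\kappa_ht_i\}\geq(3\bar\kappa_1/\bar\kappa_h)^{-h}\,\Pi(B(v,t_i)).\]
Since $\|v+w-v_0\|_\gamma\le y+h^\gamma t_i$, we may use (\ref{contra}) at the truth $v+w$ and at $n=n_{i+1}$. Lemma \ref{l:mass} with $U=B(v+w,t_{i+1})$ and $x=4n_{i+1}\bar\kappa_h^2t_i^2+x_0$ then gives (\ref{rec}).

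We iterate (\ref{rec}) over $i_0\le i<i_*$, where $i_*$ is large, with
\[h_i=\lceil2^{i-\eta(i_*-i)}\rceil\ \text{ in case (M)},\qquad h_i=2^{i+1}\ \text{ in case (I)}.\]
Here $\eta>0$ is fixed so that $2\ell\eta<\gamma/a$. The constants below are independent of $\sigma$, $i_0$ and $i_*$.

In case (M) we have $h_i^\gamma t_i\le2^\gamma\sigma(2^{-\gamma\eta(i_*-i)}+2^{-i\gamma})$, and in case (I) we have $h_i^\gamma t_i=2^\gamma\sigma i^{-2}$. Thus $\sum_ih_i^\gamma t_i\le C\sigma\le R$ for small $\sigma$, and every step is allowed. Next,
\[n_{i+1}\bar\kappa_{h_i}^2t_i^2\le C2^{i\gamma/a}\big(\bar\kappa_{h_i}/\bar\kappa_{2^{i+1}}\big)^2.\]
The last factor is at most $C2^{2\ell\eta(i_*-i)}$ in case (M) and equals one in case (I). These terms therefore sum to at most $C2^{i_*\gamma/a}$. The other terms in the exponent of (\ref{rec}) sum to at most $2^{i_*}$ times a fixed power of $i_*$, which is $o(2^{i_*\gamma/a})$ because $\gamma>a$. Comparing with (\ref{sb}), we find for large $i_*$
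\[\ln\pi_{i_0}(0)-C2^{i_*\gamma/a}\le\ln\pi_{i_*}(R)\le-c_0\sigma^{-1/a}2^{i_*\gamma/a}.\]
If $\sigma$ was chosen so small that $c_0\sigma^{-1/a}>C$, this fails as $i_*\to\infty$.
\end{proof}

\begin{theorem}[Mild ill-posedness and the threshold]\label{t:mild}
Let $\gamma>a$.
\begin{itemize}
\item[\rm(i)] In case {\rm(M)}, the optimal rate of $\Pc_0$ in $H^\gamma$ is $n^{-1/(2+1/a+2\ell/\gamma)}$.
\item[\rm(ii)] In case {\rm(I)}, for each $R>0$, some member of $\Pc_0$ attains the minimax rate on $B_\gamma(R)$ if and only if $q\geq2$.
\end{itemize}
\end{theorem}

\begin{proof}
Every member of $\Pc_0$ satisfies (\ref{sb}), by H\"older's inequality and Lemma \ref{l:small}(ii). In the other direction, for $\theta=0$ we have $N_k^{2\alpha}=k^{2\gamma}N_k=k^{2\gamma+\gamma/a}$. So $k=k_n$ satisfies (\ref{kcond}), and Proposition \ref{p:upper} provides priors in $\Pc_0$ which attain $k_n^{-\gamma}$. In case (M) we have $k_n\asymp n^{1/(2\ell+2\gamma+\gamma/a)}$, and (i) follows from Theorem \ref{t:lower}.

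In case (I), for $\nu>0$ let $x(\nu)$ be the positive solution of $2\ell x^q+\nu x=\ln n$. The largest $k$ with $n\bar\kappa_k^2\geq k^\nu$ is of order $e^{x(\nu)}$. In particular $k_n\asymp e^{x(2\gamma+\gamma/a)}$. The minimax rate $\epsilon_n^*$ satisfies
\[e^{-\gamma x(2\gamma)}\lesssim\epsilon_n^*\lesssim e^{-\gamma x(2\gamma+1)}.\]
For the upper bound, the projection estimator on $k$ coordinates has risk at most $R^2k^{-2\gamma}+Ck/(n\bar\kappa_k^2)$. The lower bound is the two-point bound for $0$ and $Rk^{-\gamma}\varphi_k$, whose data laws have bounded Kullback--Leibler divergence when $n\bar\kappa_k^2\le k^{2\gamma}$.

Uniformly for $2\gamma\le\nu\le2\gamma+\gamma/a$ we have $x(\nu)\asymp(\ln n)^{1/q}$ and
\[-x'(\nu)=\frac{x}{2\ell qx^{q-1}+\nu}\asymp(\ln n)^{(2-q)/q}.\]
If $q\geq2$ this is bounded, so $k_n^{-\gamma}\asymp\epsilon_n^*$. If $q<2$, then $\gamma/a>1$ gives
\[\frac{k_n^{-\gamma}(\ln k_n)^{-2}}{\epsilon_n^*}\gtrsim(\ln n)^{-2/q}\exp\big(c(\ln n)^{(2-q)/q}\big)\to\infty.\]
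By Theorem \ref{t:lower}, for each member of $\Pc_0$ and each $M$, contraction within distance $M\epsilon_n^*$ fails on a dense subset of $H^\gamma$. This subset meets $B_\gamma(R)$.
\end{proof}

\begin{remark}\label{r:disc}\leavevmode
\begin{itemize}
\item[i)] Equation (\ref{kn}) explains the difference between the regimes. Forcing the tail of a Gaussian draw down to size $k^{-\gamma}$ costs $k^{\gamma/a}$ in log prior mass, and the likelihood has to pay for this. Under {\rm(M)} the extra power of $k$ changes the order of $k_n$. Under {\rm(S)} it does not, for the same reason that $\beta$ is absent from the rates in \cite{ASZ}.
\item[ii)] Under {\rm(S)}, the class $\Pc_1$ improves on $\mu_0$ for $\gamma>a$ by exactly the factor $(\ln\ln n)^{-a}$. Under {\rm(M)}, formula (\ref{three}) shows that reweighting corrects the part of the exponent due to ill-posedness and leaves the rest unchanged. For the direct problem, $\ell=0$, it gains nothing.
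\item[iii)] Only $\Pi_*$ is claimed to be adaptive; the priors (\ref{Vtheta}) depend on $\gamma$ and $R$. The lower bounds concern generic truths and a subsequence of noise levels, as in Definition \ref{d:rate}. Under {\rm(I)} with $q<2$, our upper and lower bounds differ by the factor $(\ln k_n)^2$.
\end{itemize}
\end{remark}

It remains to prove the lemmas. The estimates in the first are of a standard kind.

\begin{lemma}\label{l:small}
Let $k\geq1$, and let $\nu$ be a Gaussian product measure on $H$ whose $j$th variance is at least $\frac12j^{-2\alpha}$ for $j>k$. With constants depending only on $\alpha$:
\begin{itemize}
\item[\rm(i)] $\nu(E_i\le ti^{-2a})\le(4et)^{i/4}$ for $i\geq2k$ and $t>0$;
\item[\rm(ii)] $\sup_v\nu(B(v,r))\le\exp(-cr^{-1/a})$ for $r\le ck^{-a}$;
\item[\rm(iii)] $\mu_0(B(0,r))\geq\exp(-Cr^{-1/a})$ for $r\le1$;
\item[\rm(iv)] $\mu_0(T_i>\Lambda E_i)\le2e^{-ci}$ for $i\geq2$.
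\end{itemize}
\end{lemma}

\begin{proof}
(i) The block has $h=\lceil i/2\rceil$ coordinates, each of variance at least $\frac12i^{-2\alpha}$. By (\ref{shift}) the probability is at most $\Pr(\chi_h^2\le4th)$. Chernoff's bound shows that this is at most $\min\{1,(4et)^{h/2}\}$.

(ii) Let $t=e^{-5}/4$ and $i=\lfloor(t/r^2)^{1/(2a)}\rfloor$, so that $i\geq2k$ if $c$ is small. On $B(v,r)$ we have $E_i(u-v)\le ti^{-2a}$. Applying (i) to the law of $u-v$ gives the bound $e^{-i}$.

(iii) For an integer $h\geq1$, the event that $|u_j|\le h^{-\alpha}$ for all $j\le h$ has probability at least $\prod_{j\le h}\frac13(j/h)^\alpha\geq(3e^\alpha)^{-h}$. Independently, $T_h\le h^{-2a}/a$ with probability at least $\frac12$. On both events $\|u\|^2\le(1+1/a)h^{-2a}$. Take $h=\lceil Cr^{-1/a}\rceil$.

(iv) By (i), $\mu_0(E_i\le i^{-2a}/12)\le(e/3)^{i/4}$. Also
\[\mu_0\big(e^{i^{2\alpha}T_i/4}\big)=\prod_{j>i}\big(1-\tfrac12(i/j)^{2\alpha}\big)^{-1/2}\le\exp\Big(\tfrac12\sum_{j>i}(i/j)^{2\alpha}\Big)\le e^{i/(4a)},\]
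so $\mu_0(T_i>(4+1/a)i^{-2a})\le e^{-i}$. Finally, $\Lambda=12(4+1/a)$.
\end{proof}

\begin{lemma}\label{l:post}
Let the truth be $u^\dagger\in H$, and put $D_n=\sum_j\rho_jc_j$.
\begin{itemize}
\item[\rm(i)] For all $k\geq1$ and $r>0$,
\[\E_{u^\dagger}\mu^d\big(\|P_k(u-u^\dagger)\|>r\big)\le\exp\big(k+\|P_ku^\dagger\|_\alpha^2-cn\bar\kappa_k^2r^2\big).\]
\item[\rm(ii)] With high probability, for all $v\in H^\alpha$ and all symmetric convex Borel sets $S$,
\[\mu^d(v+S)\geq\mu_0(S)\exp\big(-n\|K(u^\dagger-v)\|^2-\|v\|_\alpha^2-2D_n\big).\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Under $\E_{u^\dagger}\mu^d$ the variables $Y_j=(u_j-u_j^\dagger)/\sqrt{c_j}$ are independent and Gaussian. Their variances are $1+\rho_jc_j\le2$, and their squared means are at most $j^{2\alpha}(u_j^\dagger)^2$. Hence $e^{Y_j^2/8}$ has expectation at most $\sqrt2\exp(j^{2\alpha}(u_j^\dagger)^2/4)$. Since $1/c_j\gtrsim n\bar\kappa_k^2$ for $j\le k$, Markov's inequality gives the claim.

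(ii) Since $c_j\le j^{-2\alpha}$, the two Gaussian facts of Section \ref{s:2} give
\[\mu^d(v+S)\geq\mu_0(S)\exp\Big(-\sum_j\frac{(m_j-v_j)^2}{2c_j}\Big).\]
We have $m_j-v_j=c_j\big(\rho_j(u_j^\dagger-v_j)-j^{2\alpha}v_j+\sqrt{\rho_j}z_j\big)$, so by the Cauchy--Schwarz inequality
\[\frac{(m_j-v_j)^2}{2c_j}\le\rho_j(u_j^\dagger-v_j)^2+j^{2\alpha}v_j^2+\rho_jc_jz_j^2.\]
The sum $\sum_j\rho_jc_jz_j^2$ has mean $D_n$ and variance at most $2D_n$, and $D_n\to\infty$. It is therefore at most $2D_n$ with high probability.
\end{proof}

The next lemma is a form of \cite[Lemma 1]{GV}, an argument which goes back to Barron. Its use for lower bounds on contraction rates is due to Castillo \cite{Cas}.

\begin{lemma}\label{l:mass}
Let $\Pi$ be a prior, $v\in H$, $U$ a Borel set and $x>0$. If $\E_v\Pi^d(U)\geq2e^{-x/8}$, then
\[\Pi(U)\geq e^{-2x}\,\Pi\{u:n\|K(u-v)\|^2\le x\}.\]
\end{lemma}

\begin{proof}
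Let $S$ be the set on the right, and assume $\Pi(S)>0$. By Jensen's inequality the $\Pi$-integral of (\ref{lr}) over $S$ is at least $\Pi(S)e^{Y-x/2}$, where $Y$ is centred Gaussian with variance at most $x$. We have $\PP_v(Y<-x/2)\le e^{-x/8}$. The integral of (\ref{lr}) over $U$ has expectation $\Pi(U)$. Hence $\E_v\Pi^d(U)\le e^{-x/8}+e^x\Pi(U)/\Pi(S)$, which implies the claim.
\end{proof}

\begin{lemma}\label{l:baire}
Suppose that, for every positive $r_n=o(\epsilon_n)$, every finitely supported $v_0$ and every $R>0$,
\[\liminf_{n\to\infty}\ \inf_{\|v-v_0\|_\gamma\le R}\E_v\Pi^d(B(v,r_n))=0.\]
Then $\epsilon_n$ is a barrier for $\Pi$ in $H^\gamma$.
\end{lemma}

\begin{proof}
Put $\psi_n(v)=\E_v\Pi^d(B(v,r_n))$. By (\ref{tv}),
\[\psi_n(w)\le\sqrt n\,\|K(w-v)\|+\E_v\Pi^d\big(B(v,r_n+\|w-v\|)\big),\]
so $\psi_n$ is upper semicontinuous. The sets $\bigcup_{n\geq i}\{v\in H^\gamma:\psi_n(v)<1/i\}$ are therefore open, and they are dense by hypothesis. Their intersection is the set in Definition \ref{d:rate}(ii), and Baire's theorem completes the proof.
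\end{proof}

\section{Example}\label{s:5}

Let $H=L^2(0,\pi)$ with $\varphi_j(x)=\sqrt{2/\pi}\sin(jx)$, let the noise be white, and fix a wave number $0<\omega<1$. In the Cauchy problem of \cite[Section 5]{ASZ}, $v$ solves $\Delta v+\omega^2v=0$ in $(0,\pi)\times(0,1)$, vanishes on the vertical sides and satisfies $v_y(\cdot,0)=0$. The unknown is $u=v(\cdot,1)$ and $\Lc u=v(\cdot,0)$. Then $l_j=1/\cosh\sqrt{j^2-\omega^2}$, so (S) holds with $s=b=1$.

For $\alpha=1$ the measure $\mu_0$ is the law of the Brownian bridge. Draws from $\Pi_*$ and from its posteriors are then almost surely nowhere differentiable. By Theorem \ref{t:adapt}, these posteriors nevertheless contract at the rate $(\ln n)^{-\gamma}$ around every truth in $H^\gamma$, for every $\gamma>0$.

Now take $\alpha=2$, as in the experiment of \cite{ASZ}, and $\gamma=6$. The results of Section \ref{s:4} give the following rates.
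\begin{center}
\begin{tabular}{ll}
\hline
Prior & Rate on a ball of $H^6$\\
\hline
$\mu_0$ & $(\ln n)^{-3/2}$\\
best in $\Pc_1$ & $(\ln n\,\ln\ln n)^{-3/2}$\\
best in $\Pc_{1/2}$ & $(\ln n\,\ln\ln n)^{-3}$\\
best in $\Pc_{1/4}$, and $\Pi_*$ & $(\ln n)^{-6}$ (minimax)\\
\hline
\end{tabular}
\end{center}

For comparison, consider recovering the source $u$ from noisy observations of the solution of $-v''-\omega^2v=u$, $v(0)=v(\pi)=0$. Here $l_j=1/(j^2-\omega^2)$, so (M) holds with $\ell=2$. For the same $\alpha$ and $\gamma$, the prior $\mu_0$ gives $n^{-3/16}$ and the minimax rate is $n^{-6/17}$. By Theorem \ref{t:mild}, a bounded density improves the rate to $n^{-3/10}$, and no prior in $\Pc_0$ improves it further.

\end{document}
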